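\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{property}[theorem]{Property}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\textbf{#1. }}{\ \rule{0.5em}{0.5em}}
\newcommand{\R}{\mathbf{R}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\journal{}

\begin{document}
\begin{frontmatter}

\title{Gauss-Seidel Iterative Thresholding for $l_q$ Regularized Least Squares: Arbitrary Orders and a Doubled Step Size Range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Gauss-Seidel iterative thresholding algorithm (GAITA) of Zeng, Peng and Lin treats $l_q$ ($0<q<1$) regularized least squares one coordinate at a time. It is known to converge when the order is cyclic and the step size satisfies $\mu<1/L_{\max}$, where $L_{\max}$ is the largest squared column norm. We show that a random order doubles this range, although the objective is then no longer monotone. For every matrix, observation and initial point, and every $\mu<2/L_{\max}$, the iterates converge almost surely unless the regularization parameter lies in one of finitely many compact subintervals of $(0,\infty)$. For $\mu\le1/L_{\max}$, which includes exact coordinate minimization with normalized columns, no parameter is excluded. For $\mu<1/L_{\max}$ we prove convergence in every order, and we bound the displacement of the iterates by a power of the objective decrease, uniformly in the order and in the size and conditioning of the matrix. Examples show that the bound $2/L_{\max}$ is optimal, that some parameters must be excluded above $1/L_{\max}$, and that the cyclic order can fail for every $\mu\ge1/L_{\max}$.
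\end{abstract}

\end{frontmatter}

\section{Introduction}

Given $A\in\R^{m\times N}$, $y\in\R^m$, $\lambda>0$ and $0<q<1$, the $l_q$ regularized least squares problem is
\begin{equation}
(l_q\text{LS})\qquad \min_{x\in\R^N}\Big\{T(x)=\frac12\|Ax-y\|_2^2+\lambda\sum_{i=1}^N|x_i|^q\Big\}.
\end{equation}
We write $A_i$ for the $i$-th column of $A$, $A_J$ for the submatrix with columns in $J$, and
\[
L_i=\|A_i\|_2^2,\qquad L_{\max}=\max_iL_i,\qquad g(x)=A^T(Ax-y).
\]
Thresholding algorithms for this problem combine a gradient step of size $\mu>0$ with the set-valued map
\begin{equation}\label{prox}
\prox(z)=\arg\min_{t\in\R}\Big\{\frac{(t-z)^2}{2\mu}+\lambda|t|^q\Big\}.
\end{equation}
If all coordinates are updated at once, the iterates converge for $\mu<\|A\|_2^{-2}$ \cite{ABS}. Zeng, Peng and Lin \cite{ZPL} proposed to update them one after another, and named the method GAITA. Their main result \cite[Theorem 3.10]{ZPL} is that GAITA converges to a stationary point for $0<\mu<1/L_{\max}$. The purpose of this paper is to strengthen that theorem and to go beyond its step size bound.

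\subsection{Cyclic, arbitrary and random orders}

An \emph{order} is a sequence $i_0,i_1,\dots$ in $\{1,\dots,N\}$ in which every index occurs infinitely often. Given an order and $x^0\in\R^N$, GAITA computes, with $i=i_n$,
\begin{equation}\label{gaita}
x_i^{n+1}\in\prox\big(x_i^n-\mu g_i(x^n)\big),\qquad x_j^{n+1}=x_j^n\quad(j\ne i).
\end{equation}
When the set in (\ref{gaita}) has two elements, one of them is $0$. As in \cite{MS,ZPL}, the value $0$ is then chosen if and only if $x_i^n=0$. Thus a tie never changes the support.

The order used in \cite{ZPL} is the \emph{cyclic order} $1,\dots,N,1,\dots,N,\dots$. In the \emph{random order}, the $i_n$ are independent and uniformly distributed. Any order splits into consecutive \emph{rounds}, each of which ends as soon as it contains every index. We put no bound on the lengths of the rounds.

\subsection{Why change the order?}

For $\lambda=0$, the iteration (\ref{gaita}) is successive over-relaxation, whose classical range is $0<\mu<2/L_{\max}$ \cite{Ost}. Half of this range is lost for $\lambda>0$ because $\prox$ has a jump. At $\mu=1/L_i$, the $i$-th coefficient can enter or leave the support with an arbitrarily small decrease of $T$, and for larger $\mu$ it can do so while increasing $T$. The case $\mu=1$ with normalized columns is the $l_q$CD algorithm of \cite{MS}, whose convergence for general $A$ is noted as unproved in \cite{ZPL}. This suggests two questions.
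\begin{enumerate}
\item[(Q1)] Below $1/L_{\max}$, can the iterates be controlled independently of the order and of the conditioning of $A$?
\item[(Q2)] Is there an order for which the range $1/L_{\max}\le\mu<2/L_{\max}$ can be recovered?
\end{enumerate}

\subsection{Related Literature}

Convergence of the whole sequence for nonconvex block methods is usually derived from the Kurdyka-{\L}ojasiewicz (KL) inequality. This was done for the cyclic order in \cite{BST}, and for rounds of bounded length in \cite{CPR,XY}. When applied to (\ref{gaita}), these results require $\mu L_i<1$. The analysis of GAITA was extended to other penalties with a jump in \cite{ZHO}. For random sampling, subsequential convergence of a related block method is proved in \cite{LTP}, and the recent preprint \cite{Sweeps} obtains whole-sequence convergence for randomized schedules without compulsory sweeps, again by a KL argument. For $l_0$ penalties, exact coordinate minimization converges if extra ``spacer'' steps are inserted \cite{HM}. Hu, Li, Meng and Yang \cite{HLMY} showed that the local minimizers of ($l_q$LS) are nondegenerate, and deduced linear rates for descent methods whose limit is a local minimizer. We know of no convergence theorem for (\ref{gaita}) with $\mu>1/L_{\max}$. The KL inequality alone cannot give one, since stationary points need not exist in that range (Section \ref{exrange}).

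Several devices below are borrowed. Induction on the set of moving coordinates is in the spirit of work on unrestricted products of projections \cite{AA}. The perturbed maximum principle in Appendix A goes back to Omori \cite{Omori}. Lemma \ref{limitset} uses a Foster-Lyapunov drift argument \cite{MT}, together with the invariance of limit sets under random iteration, familiar from the chaos game \cite{BV}. The example in Section \ref{exend} shows the kind of cycling discovered by Powell \cite{Powell}.

\subsection{Contributions}

We answer both questions positively. The table summarizes what is proved; the positive statements for the random order hold almost surely.
\begin{center}
\begin{tabular}{lll}
\hline
$\mu L_{\max}$ & cyclic order & random order\\
\hline
$(0,1)$ & converges, as does every order & converges\\
$1$ & can fail & converges\\
$(1,2)$ & can fail, even for $y=0$ & converges for nonresonant data\\
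$[2,\infty)$ & can fail & can fail\\
\hline
\end{tabular}
\end{center}
The principal result is the third row (Theorem \ref{over}). It needs no assumption on $A$ or $x^0$, and for each $y$ it excludes only finitely many compact intervals of values of $\lambda>0$. In particular it covers all sufficiently small $\lambda$. The second row (Theorem \ref{endpoint} and Section \ref{exend}) settles the question of $l_q$CD. The first row (Theorem \ref{anyorder}) contains the theorem of \cite{ZPL} and adds the estimate
\[
\|x^l-x^n\|_1\le C\big(T(x^l)-T(x^n)\big)^{1/p},
\]
in which $C$ and $p$ depend on $A$, $y$ and $x^0$ only through $L_{\max}$ and $T(x^0)$. In all three regimes we also obtain rates of convergence (Theorem \ref{rate}).

\subsection{Organization}

Section 2 collects the properties of a single update. Section 3 presents the convergence results, Section 4 gives the examples, and Section 5 concludes. The longer proofs are in the Appendix.

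\section{Preliminaries}

We assume that $A$ has no zero column. This loses nothing, since the coefficient of such a column does not affect the others and vanishes after finitely many updates. Put
\[
s(t)=\lambda q\sgn(t)|t|^{q-1},\qquad \phi(t)=t+\mu s(t),
\]
\[
\eta=(2\lambda\mu(1-q))^{\frac1{2-q}},\qquad \tau=\phi(\eta),\qquad D=\{0\}\cup\{t:|t|\ge\eta\}.
\]
For $|t|\ge\eta$ we have $-q/(2\mu)\le s'(t)<0$, so $\phi$ is increasing on $D\setminus\{0\}$.

\begin{lemma}[\cite{BLR}]\label{proxlemma}
The set $\prox(z)$ is $\{0\}$ if $|z|<\tau$, and $\{0,\sgn(z)\eta\}$ if $|z|=\tau$. If $|z|>\tau$, it consists of the unique $t\in D\setminus\{0\}$ with $\phi(t)=z$.
\end{lemma}

Hence the graph of $\prox$ is closed and monotone, and $t\in\prox(z)$ implies
\begin{equation}\label{proxfacts}
t\in D,\qquad |z-t|\le\tau,\qquad (z-t)t=\mu\lambda q|t|^q.
\end{equation}
In particular, $x^n\in D^N$ after the first round.

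We call $x^+$ an \emph{$i$-successor} of $x$ if $x_i^+\in\prox(x_i-\mu g_i(x))$ and $x_j^+=x_j$ for $j\neq i$. A point is \emph{stationary} if it is its own $i$-successor for every $i$, which agrees with the notion in \cite{ZPL}. If GAITA converges, then its limit is stationary because the graph of $\prox$ is closed. Moreover, the iterates eventually have the signs of the limit, because they lie in $D^N$.

\begin{property}\label{onestep}
Let $x^+$ be an $i$-successor of $x$, and let $d=x_i^+-x_i$.
\begin{enumerate}
\item[(a)] $T(x)-T(x^+)\ge\frac12(\frac1\mu-L_i)d^2$. If equality holds, then $x$ is its own $i$-successor.
\item[(b)] If $x_i,x_i^+\in D\setminus\{0\}$ have the same sign, then $|\partial_iT(x)|\le|d|/\mu$, and for some $\xi$ between $x_i$ and $x_i^+$,
\[
T(x)-T(x^+)=\Big(\frac1\mu-\frac{L_i}2+\frac{s'(\xi)}2\Big)d^2 .
\]
\end{enumerate}
\end{property}

\begin{proof}
Let $f$ be the function minimized in (\ref{prox}) for $z=x_i-\mu g_i(x)$. Then
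$T(x)-T(x^+)=f(x_i)-f(x_i^+)+\frac12(\frac1\mu-L_i)d^2$, which gives (a). In case (b) we have $f'(x_i^+)=0$ and $f'(x_i)=\partial_iT(x)$, and $f''=\frac1\mu+s'\in(0,\frac1\mu)$ between the two points. Taylor's formula gives both assertions.
\end{proof}

\section{Convergence Analysis}

We treat in turn the ranges $\mu<1/L_{\max}$, $\mu\le1/L_{\max}$ and $\mu<2/L_{\max}$, and then discuss rates.

\subsection{Convergence in an Arbitrary Order}

In an arbitrary order, a group of coordinates may be updated for a very long time while the others stay fixed. We therefore need to know how far such a group can travel while its partial derivatives remain small. Define
\[
\nu_k=2^{k(2k-1)}(k+1)^{2k},\qquad p_K=2\nu_1\cdots\nu_K ,
\]
so that $p_0=2$ and $p_K\le2^{4K^3}$ for $K\ge1$. Powers and exponentials of vectors are taken componentwise.

\begin{lemma}\label{paths}
Fix $k\ge1$, $q$, $\lambda$ and $R>\eta>0$. There is a constant $C$ with the following property. Let $B\in\R^{k\times k}$ and $b\in\R^k$ have norms at most $R$, and put
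\[
\Psi_{B,b}(u)=B^T(Bu-b)+\lambda qu^{q-1}.
\]
Then, for every $\varepsilon>0$, any continuous path in $[\eta,R]^k$ on which $\|\Psi_{B,b}\|_\infty\le\varepsilon$ has diameter at most $C\varepsilon^{1/\nu_k}$.
\end{lemma}

The proof is in Appendix A. Note that $B$ may be singular.

For $\kappa>0$, we say that step $n$ is \emph{$\kappa$-regular} if $x^n\in D^N$ and
\[
T(x^n)-T(x^{n+1})\ge\kappa\|x^{n+1}-x^n\|_2^2 .
\]

\begin{lemma}\label{holder}
Let $0<\mu<2/L_{\max}$. Suppose that the steps $l,\dots,n-1$ are $\kappa$-regular, that $T(x^l)\le E$, and that $x^l$ has at most $K$ nonzero entries. Then
\begin{equation}\label{holdereq}
\|x^l-x^n\|_1\le C\big(T(x^l)-T(x^n)\big)^{1/p_K},
\end{equation}
where $C$ depends only on $q,\lambda,\mu,\kappa$ and $E$.
\end{lemma}

The proof is in Appendix B. If all steps from some time on are $\kappa$-regular, then $T(x^n)$ converges, and (\ref{holdereq}) shows that $\{x^n\}$ is a Cauchy sequence. For $\mu<1/L_{\max}$, Property \ref{onestep}(a) gives regularity with $\kappa=\frac12(\frac1\mu-L_{\max})$ as soon as $x^n\in D^N$. Also, a point $x\in D^N$ has at most $T(x)/(\lambda\eta^q)$ nonzero entries. This proves the following theorem.

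\begin{theorem}\label{anyorder}
Let $0<\mu<1/L_{\max}$. For every order and every $x^0$, GAITA converges to a stationary point. If $x^l\in D^N$, then (\ref{holdereq}) holds for all $n\ge l$, with $K=\lfloor T(x^0)/(\lambda\eta^q)\rfloor$ and a constant $C$ depending only on $q,\lambda,\mu,L_{\max}$ and $T(x^0)$.
\end{theorem}

For instance, take $x^0=0$ and normalized columns. Then the iterates can move by $\varepsilon$ or more on at most $C'\varepsilon^{-p_K}$ disjoint time intervals. Here $C'$ and $K$ depend only on $q,\lambda,\mu$ and $\|y\|_2$, so the same bound serves all orders and all matrices of all sizes.

\subsection{Convergence at $\mu=1/L_{\max}$}

Let $\Omega$ be the set of limit points of $\{x^n\}$. It is a closed subset of $D^N$. Randomness enters the convergence proofs only through the next lemma, which is proved in Appendix C.

\begin{lemma}\label{limitset}
Let $0<\mu<2/L_{\max}$ and let the order be random. Almost surely, $\Omega$ is nonempty, and every point of $\Omega$ has an $i$-successor in $\Omega$ for every $i$.
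\end{lemma}

\begin{theorem}\label{endpoint}
Let $0<\mu\le1/L_{\max}$. For all $A,y,\lambda$ and $x^0$, GAITA in random order converges almost surely to a stationary point.
\end{theorem}

The proof is in Appendix D. It shows that infinitely many sign changes could occur only at exact ties, where the algorithm keeps the support unchanged.

\subsection{Convergence on the Doubled Range}

For $\mu>1/L_{\max}$ there may be no stationary point, so some data must be excluded. Let $\bar y$ be the orthogonal projection of $y$ onto the range of $A$. For $J\subseteq\{1,\dots,N\}$, let $\delta_J$ be the distance from $\bar y$ to the range of $A_J$, with $\delta_\emptyset=\|\bar y\|_2$.

\begin{definition}
For $\Gamma\ge1$, the pair $(y,\lambda)$ is \emph{$\Gamma$-resonant} if some $J$ satisfies
\[
\Gamma^{-1}\lambda^{\frac1{2-q}}\le\delta_J\le\Gamma\lambda^{\frac1{2-q}} .
\]
\end{definition}

In other words, some subset of the columns fits $\bar y$ with an error comparable to the jump $\eta$.

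\begin{theorem}\label{over}
Let $A$ be any matrix, $0<q<1$ and $0<\mu<2/L_{\max}$. There is $\Gamma=\Gamma(A,q,\mu)$ such that, for every $x^0$ and every pair $(y,\lambda)$ that is not $\Gamma$-resonant, GAITA in random order converges almost surely to a stationary point.

In particular, for every $y$ the conclusion holds for all $\lambda>0$ outside at most $2^N$ intervals $[a,b]$ with $0<a\le b\le\Gamma^4a$.
\end{theorem}

Thus the excluded values of $\log\lambda$ have total length bounded independently of $y$. For fixed $\lambda$, the excluded observations lie within a bounded distance of finitely many proper subspaces.

The proof does not use a function that decreases along the whole trajectory. We instead minimize a modified objective over $\Omega$. By Lemma \ref{limitset}, the minimizer can be compared with the limit of repeated updates of any one coordinate. The modified penalty is designed for this comparison.

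By scaling we may take $\lambda=1$. Given $0<L<2/\mu$ and $v\in\R$, put
\[
F_v(t)=\prox\big(t-\mu L(t-v)\big).
\]
A nonempty closed set $Y\subseteq D$ is \emph{$v$-invariant} if $F_v(t)\cap Y\ne\emptyset$ for all $t\in Y$.

\begin{lemma}\label{scalar}
Let $\lambda=1$ and $0<\mu L<2$. There are constants $X,c,C>0$ and a continuous function $\psi:D\to\R$, depending only on $q,\mu,L$, such that $\psi(t)-|t|^q$ is constant for $|t|\ge X$ and the following holds. If $Y$ is $v$-invariant and $t$ minimizes $\frac L2(t-v)^2+\psi(t)$ over $Y$, then $L|t-v|\le C$, and
\[
c|t|^{q-1}\le L(v-t)\sgn(t)\le C|t|^{q-1}\qquad\text{if }t\ne0 .
\]
\end{lemma}

The lemma is proved in Appendix E. It says that the minimizer satisfies the first-order conditions of ($l_q$LS) up to constant factors. For nonresonant data, this forces the nonzero entries of the minimizer to be large and the vector $g$ to be small there. All steps near such a point are regular, and Lemma \ref{holder} then shows that the iterates converge to it. The details are in Appendix F.

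\subsection{Rate of Convergence}

\begin{theorem}\label{rate}
In the setting of Theorem \ref{anyorder}, and almost surely in those of Theorems \ref{endpoint} and \ref{over}, the following holds. Let $x^*$ be the limit, $K$ the size of its support, and $k(n)$ the number of rounds completed by time $n$. Then
\[
\|x^n-x^*\|_1=O\big(k(n)^{-1/p_K^2}\big).
\]
If $x^*$ is a local minimizer of $T$, then $\|x^n-x^*\|_1=O(\rho^{k(n)})$ for some $\rho<1$.
\end{theorem}

The proof is in Appendix G. In the random order the round lengths are independent and identically distributed with finite mean, so $k(n)$ may be replaced by $n$.

\section{Examples}

The examples below hold for every $q\in(0,1)$. They have unit columns, so $L_{\max}=1$. For the cyclic order we list the entries of $x^0$ as $u_1,\dots,u_N$, and the successively computed values as $u_{N+1},u_{N+2},\dots$.

\subsection{On the range of $\mu$}\label{exrange}

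Let $N=m=1$ and $A=1$, so that there is only one order, and let $y>0$.

Suppose $\mu>1$. The point $0$ is stationary if and only if $y\le\tau/\mu=\eta/\mu+s(\eta)$. A nonzero stationary point solves $t+s(t)=y$ with $t\ge\eta$. Since $t+s(t)$ increases on $[\eta,\infty)$, this requires $y\ge\eta+s(\eta)$. For $y$ strictly between these two bounds there is no stationary point, and GAITA converges from no initial point. Hence the range in Theorem \ref{endpoint} is optimal, and the nonresonance assumption in Theorem \ref{over} cannot be dropped.

Now suppose $\mu\ge2$ and $\mu y>\tau$, which holds for all small $\lambda$. A limit $x^*$ must be nonzero. Whenever $x^{n+1}\neq0$,
\[
\phi(x^{n+1})-\phi(x^*)=(1-\mu)(x^n-x^*).
\]
Since $0<\phi'<1$, we get $|x^{n+1}-x^*|\ge|x^n-x^*|$ for large $n$, so $x^n=x^*$ eventually. Using the same identity backwards gives $x^0=x^*$. Thus GAITA does not converge from $x^0=0$, and the range in Theorem \ref{over} is optimal.

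\subsection{The cyclic order at $\mu=1$}\label{exend}

Let $N=5$, $\mu=1$ and $0<w<1/4$. Let $S$ be the symmetric circulant matrix with first row $(0,1,-1,-1,1)$, and put
\[
A=(I-wS)^{1/2},\qquad y=\tau A^{-1}(1,1,1,1,1)^T.
\]
Cyclic GAITA becomes
\begin{equation}\label{five}
u_n\in\prox\big(\tau+w(u_{n-1}-u_{n-2}-u_{n-3}+u_{n-4})\big),\qquad n\ge6 .
\end{equation}
We claim that there is a sequence $2\eta=t_1>t_2>\dots>\eta$ with
\begin{equation}\label{back}
t_k=t_{k+1}+\big(\phi(t_{k+2})-\tau\big)/w,\qquad k\ge1 .
\end{equation}
For $M\ge2$, set $t_M=t_{M+1}=a\ge\eta$ and solve (\ref{back}) backwards. The result is nonincreasing in $k$. Its first term is continuous in $a$, equals $\eta$ for $a=\eta$, and is at least $a$. So some $a$ gives $t_1=2\eta$. A diagonal subsequence as $M\to\infty$ yields an infinite nonincreasing solution with $t_1=2\eta$ and $t_k\ge\eta$. If $k\ge2$ were the first index with $t_k=\eta$, then $t_{k+1}=\eta$, and (\ref{back}) would give $t_{k-1}=\eta$. Hence all $t_k>\eta$, and (\ref{back}) shows that the decrease is strict.

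Put $u_{2k}=t_k$ and $u_{2k-1}=0$. For $n=2k$, the argument in (\ref{five}) is $\tau+w(t_{k-2}-t_{k-1})=\phi(t_k)>\tau$. For $n=2k+1$, it is $\tau+w(t_k-t_{k-1})\in(0,\tau)$. So this is the trajectory from $x^0=(0,t_1,0,t_2,0)$, and no tie occurs. Since $N$ is odd, every coordinate alternates forever between $0$ and values above $\eta$.

Therefore $l_q$CD need not converge, even when $\|A^TA-I\|_2\le4w$ is arbitrarily small. In particular, the convergence under a near-isometry condition that \cite{ZPL} quotes from \cite{MS} cannot hold for all initial points. The closedness of the tie-breaking rule asserted in \cite[Lemma 3.5]{ZPL} fails as $z\downarrow\tau$ with $x_i=0$.

\subsection{The cyclic order for $1<\mu<2$}

Let $y=0$, which is never resonant. Choose $\xi>\eta$ so close to $\eta$ that $0<\phi(\xi)-(\mu-1)\xi<\tau$. For $N\equiv1\pmod4$, $N\ge5$, put
\[
\alpha=\frac\pi2+\frac{3\pi}{2N},\qquad \beta=\frac12-\frac1{2\cos\alpha},\qquad \gamma=\frac{\phi(\xi)}{\mu\beta\xi}.
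\]
Take $N$ so large that $0<\gamma<1$. The matrix $G=(1-\gamma)I+\gamma(\cos((i-j)\alpha))_{i,j}$ is positive definite with unit diagonal. It is circulant because $N\alpha\in2\pi\mathbf Z$. With $A=G^{1/2}$, cyclic GAITA reads $u_n\in\prox(z_n)$, where
\[
z_n=(1-\mu)u_{n-N}-\mu\gamma\sum_{j=1}^{N-1}\cos(j\alpha)u_{n-j}.
\]
Summing two geometric series gives $\sum_{j=1}^{N-1}\cos(j\alpha)\mathrm i^{-j}=-\beta(1-\mathrm i)$, where $\mathrm i^2=-1$. For $u_n=\xi\cos(\pi n/2)$ we therefore have
\[
z_n=(1-\mu)u_{n-1}+\frac{\phi(\xi)}{\xi}(u_n+u_{n-1}).
\]
If $n$ is even, then $z_n=\phi(u_n)$. If $n$ is odd, then $|z_n|=\phi(\xi)-(\mu-1)\xi<\tau$ and $u_n=0$. So $\{u_n\}$ is a nonconstant periodic trajectory, and Theorem \ref{over} is false for the cyclic order.

\section{Conclusion}

We have described how the admissible step sizes of GAITA depend on the order of the updates.
\begin{enumerate}
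\item[(i)] For $\mu<1/L_{\max}$, every order converges, with a H\"older estimate that does not depend on the size or conditioning of $A$. For the cyclic order this range cannot be enlarged.
\item[(ii)] The random order converges for all data when $\mu\le1/L_{\max}$, and for nonresonant data when $\mu<2/L_{\max}$. Both bounds are optimal.
\item[(iii)] In these regimes the rate per round is at least polynomial, with an exponent depending only on the sparsity of the limit. It is linear at local minimizers.
\end{enumerate}
The constant $\Gamma$ given by our proof may be very large, and we have not bounded the time that the over-relaxed iteration needs to find its final support. We also do not claim that $p_K$ is the best exponent.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{A. Proof of Lemma \ref{paths}}

We use two known results. The multiplicity of an isolated zero of a holomorphic map $\mathbf C^k\to\mathbf C^k$ is the dimension of its local algebra. It equals the number of nearby preimages of a generic small value.
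\begin{enumerate}
\item[(F1)] (Gabrielov \cite{Gab}; see also \cite{GV}.) An isolated solution of $k$ equations in $\mathbf C^k$, each affine in the members of a Pfaffian chain of order $r\ge k$ and degree one, has multiplicity at most $2^{r(r-1)/2}(k+1)^r$. Any $r$ exponentials of linear forms are such a chain.
\item[(F2)] (Weierstrass preparation theorem \cite{AGV}.) If a holomorphic germ $\Phi:(\mathbf C^n,0)\to(\mathbf C^n,0)$ has an isolated zero of multiplicity $\nu$, then the ring $\mathcal O$ of holomorphic germs is generated by $\nu$ elements as a module over $\Phi^*\mathcal O$. By the Cayley-Hamilton theorem, each element of $\mathcal O$ then satisfies a monic equation of degree $\nu$ over $\Phi^*\mathcal O$.
\end{enumerate}

\begin{proof}
For real $B$ and $b$, put $r(\zeta)=b-Be^\zeta$ and
\[
Z=\{\zeta\in\mathbf C^k:\ B^Tr(\zeta)=\lambda qe^{(q-1)\zeta}\}.
\]
This is the complex zero set of $\Psi_{B,b}$ in the coordinates $u=e^\zeta$.

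\emph{Step 1: each $\re\zeta_i$ is bounded below on $Z$.} By the equation, it suffices to show that $r$ is bounded on $Z$. Suppose that $\zeta^j\in Z$ and that $r^j=r(\zeta^j)$ satisfies $\|r^j\|_2\to\infty$ and $r^j/\|r^j\|_2\to\xi$. If $B_i^T\xi\ne0$, then $|B_i^Tr^j|\to\infty$, so $e^{\zeta_i^j}\to0$ because $q<1$. Since $B$ is real,
\[
\bar\xi^{\,T}r^j=\bar\xi^{\,T}b-\sum_i\overline{B_i^T\xi}\;e^{\zeta_i^j}\longrightarrow\bar\xi^{\,T}b .
\]
This contradicts $\bar\xi^{\,T}r^j/\|r^j\|_2\to1$.

\emph{Step 2: $Z$ is discrete.} Suppose that the closed set $Z'$ of nonisolated points of $Z$ contains a point $\zeta^0$. Let $h(t)=e^{-t}-t$, and for $\epsilon>0$ let
\[
H_\epsilon(\zeta)=\sum_ih(\re\zeta_i)-\epsilon\|\zeta-\zeta^0\|_2^2 .
\]
By Step 1, each $h(\re\zeta_i)$ is bounded above on $Z$. So $H_\epsilon$ attains its maximum over $Z'$ at some $\zeta^\epsilon$. From $\sum_ih(\re\zeta_i^\epsilon)\ge\sum_ih(\re\zeta_i^0)$ we get $\re\zeta_i^\epsilon\le M$, with $M$ independent of $\epsilon$. The Levi form of $H_\epsilon$ is diagonal with entries $\frac14e^{-\re\zeta_i}-\epsilon$. For $\epsilon<e^{-M}/4$ it is positive definite near $\zeta^\epsilon$.

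Since $Z$ is an analytic set, $Z'$ contains a small nonconstant holomorphic disc centred at $\zeta^\epsilon$. On this disc $H_\epsilon$ is subharmonic and has an interior maximum, so it is constant. But its Laplacian is positive wherever the derivative of the parametrization is nonzero. This is a contradiction.

\emph{Step 3: the estimate.} If the lemma fails, there are parameters $\omega_j=(B^{(j)},b^{(j)})$, numbers $\varepsilon_j>0$, and corresponding paths of diameter greater than $j\varepsilon_j^{1/\nu_k}$. Then $\varepsilon_j\to0$. After shortening the paths, we may assume that their diameters $\ell_j$ satisfy
\begin{equation}\label{contra}
\ell_j\to0,\qquad \ell_j\,\varepsilon_j^{-1/\nu_k}\to\infty .
\end{equation}
Along a subsequence, $\omega_j\to\omega_0$ and the paths shrink to a point $u^0$ with $\Psi_{\omega_0}(u^0)=0$. By Step 2, $u^0$ is an isolated complex zero. By (F1), applied to the $2k$ functions $e^{\zeta_i},e^{(q-1)\zeta_i}$, its multiplicity $\nu$ is at most $\nu_k$.

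The germ $(\omega,u)\mapsto(\omega-\omega_0,\Psi_\omega(u))$ at $(\omega_0,u^0)$ has the same local algebra. By (F2), for each $i$ there is a monic polynomial $P_i(t;\omega,z)$ of degree $\nu$ in $t$, with coefficients holomorphic near $(\omega_0,0)$, such that
\[
P_i\big(u_i;\omega,\Psi_\omega(u)\big)=0\qquad\text{near }(\omega_0,u^0).
\]
On the $j$-th path, for large $j$, this gives $|P_i(u_i;\omega_j,0)|\le C\varepsilon_j$. So $u_i$ lies within $(C\varepsilon_j)^{1/\nu}$ of one of the $\nu$ roots of $P_i(\cdot\,;\omega_j,0)$. The values of $u_i$ on the path form an interval, whose length is therefore at most $2\nu(C\varepsilon_j)^{1/\nu}$. This contradicts (\ref{contra}).
\end{proof}

\subsection*{B. Proof of Lemma \ref{holder}}

\begin{proof}
All constants depend only on $q,\lambda,\mu,\kappa,E$; recall that $L_{\max}<2/\mu$. Put $\Delta=T(x^l)-T(x^n)$. Since $\Delta\le E$ and $p_K$ increases with $K$, we may assume that $K$ is exactly the size of the support of $x^l$. Then $K\le E/(\lambda\eta^q)$. For $l\le t\le n$ we have $\|x^t\|_1\le R:=(E/\lambda)^{1/q}$.

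If $\Delta\ge\kappa\eta^2$, the estimate follows from this bound. Otherwise every step is shorter than $\eta$, so no sign changes. The cases $K=0$ and $\Delta=0$ are then trivial. After deleting the inactive columns and changing the signs of some others, we may assume that the iterates lie in $Q=[\eta,R]^K$. On $Q$,
\[
|\partial_iT(x)-\partial_iT(x')|\le\Lambda\|x-x'\|_1,\qquad\Lambda=3/\mu .
\]

Let $J\subseteq\{1,\dots,K\}$ and $\sigma>0$. Call a block $v^0,\dots,v^M$ of consecutive iterates among $x^l,\dots,x^n$ a \emph{$(J,\sigma)$-chain} if its steps $d^t=v^{t+1}-v^t$ satisfy
\[
\max_t\|d^t\|_1\le\sigma,\qquad \sum_t\|d^t_{J^c}\|_1\le\sigma,\qquad
\sum_t|\partial_iT(v^t)|\,|d_i^t|\le\sigma^2\quad(i\in J).
\]
By regularity and Property \ref{onestep}(b), the whole block $x^l,\dots,x^n$ is a chain with $J=\{1,\dots,K\}$ and $\sigma^2=\max\{1,1/\mu\}\Delta/\kappa$. It therefore suffices to show that every $(J,\sigma)$-chain with $|J|=k$ satisfies
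\begin{equation}\label{chain}
\max_t\|v^t-v^0\|_1\le C_k\sigma^{2/p_k}.
\end{equation}
We use induction on $k$. For $k=0$, take $C_0=1$. Let $k\ge1$. By boundedness we may assume $\sigma\le1$. Put
\[
\rho=C_{k-1}(2\sigma)^{2/p_{k-1}},\qquad\varepsilon=\sigma+\Lambda\rho .
\]
Let $t_0$ be the first index at which $|\partial_iT(v^{t_0})|\ge\varepsilon$ for some $i\in J$. If there is none, let $t_0=M$.

\emph{After $t_0$.} We claim that $\|v^t-v^{t_0}\|_1\le\rho$ for all $t\ge t_0$. Otherwise let $t_1$ be the first index at which this fails. For $t_0\le t<t_1$ we have $|\partial_iT(v^t)|\ge\sigma$, and hence $\sum_{t_0\le t<t_1}|d_i^t|\le\sigma$. Thus $v^{t_0},\dots,v^{t_1}$ is a $(J\setminus\{i\},2\sigma)$-chain. The induction hypothesis gives $\|v^{t_1}-v^{t_0}\|_1\le\rho$, a contradiction.

\emph{Before $t_0$.} Suppose $t_0>0$, and consider the polygonal path in $Q$ through the points $(v_J^t,v_{J^c}^0)$, $0\le t\le t_0$. Each point of the path is within $2\sigma$ of some $v^t$ with $t<t_0$. So $\|\nabla_JT\|_\infty\le\varepsilon+2\Lambda\sigma$ on it.

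Write the polar decomposition $A_J=OB$, with $B=(A_J^TA_J)^{1/2}$ and $\|O\|_2\le1$, and put $b=O^T(y-A_{J^c}v^0_{J^c})$. Then $\nabla_JT(u,v^0_{J^c})=\Psi_{B,b}(u)$, and
\[
\|B\|_2\le\sqrt{KL_{\max}},\qquad\|b\|_2\le\sqrt{2E}+R\sqrt{L_{\max}} .
\]
Lemma \ref{paths} gives $\|v^t-v^0\|_1\le C(\varepsilon+2\Lambda\sigma)^{1/\nu_k}+\sigma$ for $t\le t_0$.

Both $\rho$ and $\varepsilon$ are $O(\sigma^{2/p_{k-1}})$, and $p_k=p_{k-1}\nu_k$. Adding the two estimates proves (\ref{chain}).
\end{proof}

\subsection*{C. Proof of Lemma \ref{limitset}}

\begin{proof}
Fix $x$ and write $g=g(x)$. Let $x_i+d_i$ be the value that an update of coordinate $i$ would produce. By (\ref{proxfacts}), $d_i=-\mu g_i-e_i$, where $|e_i|\le\tau$ and $e_i(x_i+d_i)=\mu\lambda q|x_i+d_i|^q$. Below, $c$ and $C$ are positive constants independent of $x$.

Since $\mu L_i<2$, this update changes $\|Ax-y\|_2^2$ by
\[
2g_id_i+L_id_i^2\le C-cg_i^2 .
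\]
Since $|x_i+d_i|^q\ge|x_i|^q-|d_i|^q$, it changes $\|x\|_2^2$ by
\begin{align*}
2x_id_i+d_i^2&=-2\mu g_ix_i-2e_i(x_i+d_i)+2e_id_i+d_i^2\\
&\le-2\mu g_ix_i-2\mu\lambda q|x_i|^q+C(1+g_i^2).
\end{align*}
Also $\sum_ig_ix_i=\langle Ax-y,Ax\rangle\ge-\|y\|_2^2/4$. Hence, for a large constant $M$, the function $V(x)=\|x\|_2^2+M\|Ax-y\|_2^2$ satisfies
\[
\mathbb E\big[V(x^{n+1})-V(x^n)\mid x^n\big]\le C-c\|x^n\|_q^q .
\]
As $V\ge0$, summation gives $\liminf_n\mathbb E\|x^n\|_q^q<\infty$. By Fatou's lemma, $\liminf_n\|x^n\|_q^q<\infty$ almost surely. So $\Omega\ne\emptyset$.

Next, fix $i$ and an open ball $U$ with rational centre and radius. The index $i_n$ is independent of the past. By the conditional Borel-Cantelli lemma, almost surely, if $x^n\in U$ infinitely often, then $x^n\in U$ and $i_n=i$ hold together infinitely often. There are countably many pairs $(i,U)$. So, almost surely, for every $\bar x\in\Omega$ and every $i$ there is a subsequence $x^{n_j}\to\bar x$ with $i_{n_j}=i$. The points $x^{n_j+1}$ are bounded. Any limit point of them lies in $\Omega$, and it is an $i$-successor of $\bar x$ because the graph of $\prox$ is closed.
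\end{proof}

\subsection*{D. Proof of Theorem \ref{endpoint}}

\begin{proof}
We work on the event of Lemma \ref{limitset}. By Property \ref{onestep}(a), $T(x^n)$ is nonincreasing. So the iterates are bounded and $T$ is constant on $\Omega$. Every point of $\Omega$ thus has, for each $i$, an $i$-successor with the same value of $T$. By the equality case of Property \ref{onestep}(a), every point of $\Omega$ is stationary.

Suppose that the signs change infinitely often. Then there are an index $i$ and a subsequence with $i_{n_j}=i$, $x^{n_j}\to\bar x$ and $x^{n_j+1}\to\bar x^+$, where $|\bar x_i^+-\bar x_i|\ge\eta$. The point $\bar x^+$ is an $i$-successor of $\bar x$ with the same value of $T$, so $\mu L_i=1$.

Let $k\ne i$ belong to the support of $\bar x$. Stationarity of both points gives $g_k(\bar x)=-s(\bar x_k)=g_k(\bar x^+)$, and therefore $A_k^TA_i=0$. For large $j$, the point $x^{n_j}$ has the same support as $\bar x$. Consequently
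\[
x_i^{n_j}-\mu g_i(x^{n_j})=\bar x_i-\mu g_i(\bar x)=\mu A_i^Ty=:z .
\]
The set $\prox(z)$ contains the two distinct numbers $\bar x_i$ and $\bar x_i^+$. So $|z|=\tau$, and exactly one of them is zero. For large $j$, step $n_j$ therefore changes the support at a tie, which is impossible.

Hence the signs are eventually constant. By Property \ref{onestep}(b), all later steps are $\kappa$-regular with $\kappa=1/(4\mu)$. Lemma \ref{holder} gives convergence.
\end{proof}

\subsection*{E. Proof of Lemma \ref{scalar}}

\begin{proof}
Put $\theta=1-\mu L\in(-1,1)$, so that $F_v(t)=\prox(v+\theta(t-v))$. By (\ref{proxfacts}),
\begin{equation}\label{contract}
|t'-v|\le|\theta|\,|t-v|+\tau\qquad\text{for }t'\in F_v(t).
\end{equation}
Call $(a,b)$ a \emph{cycle} for $v$ if $a\in F_v(b)$, $b\in F_v(a)$ and $|a|\le|b|$. We allow $a=b$.

\emph{Step 1: a $v$-invariant set $Y$ contains a cycle.} If $\theta=0$, take $a=b\in\prox(v)\cap Y$. Otherwise choose a map $F:Y\to Y$ with $F(t)\in F_v(t)$. It is monotone, so $F\circ F$ is nondecreasing. The even and odd subsequences of an orbit of $F$ are therefore monotone, and they are bounded by (\ref{contract}). Their limits form a cycle in $Y$.

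\emph{Step 2: the position of a cycle.} By (\ref{contract}), both $a$ and $b$ lie within $\tau'=\tau/(1-|\theta|)$ of $v$. If $a\ne0$, then also $b\neq0$, and
\[
\phi(a)=v+\theta(b-v),\qquad\phi(b)=v+\theta(a-v).
\]
Put $\chi(t)=(1+\theta)t+\mu s(t)$. Subtracting and adding the two equations gives
\[
\chi(a)=\chi(b),\qquad v=\frac{a+b}2+\frac{s(a)+s(b)}{2L}.
\]
The first identity shows that $a$ and $b$ have the same sign. The second then shows that $a$ lies strictly between $0$ and $v$.

Fix $X>\tau'+\eta$ so large that on $[X-\tau',\infty)$ the function $\chi$ is strictly increasing, $Lt\ge s(t)$, and $s(t+\tau')>s(t)/2$. Then
\begin{equation}\label{far}
a=b\quad\text{and}\quad L(v-a)=s(a)\qquad\text{whenever }|v|\ge X .
\end{equation}
Define
\[
\psi(t)=\begin{cases}-1,&t=0,\\ \frac L2t^2,&0<|t|\le X,\\ \frac L2X^2-X^q+|t|^q,&|t|>X,\end{cases}
\qquad f_v(t)=\frac L2(t-v)^2+\psi(t).
\]
The function $\psi$ is continuous on $D$, increases with $|t|$, and satisfies $\psi(t)\le\frac L2t^2$.

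\emph{Step 3: if $(a,b)$ is a cycle, $t\ne0$ and $f_v(t)\le f_v(a)$, then $t$ lies strictly between $0$ and $v$.} By symmetry let $v\ge0$. Either $a=0$ or $0<a<v$. In both cases $f_v(a)<\frac L2v^2$.

If $t<0$, then $f_v(t)>\frac L2v^2$. If $t>0$, $t\ge v$ and $v\le X$, then $f_v(t)\ge\psi(t)\ge\frac L2v^2$. Finally, let $t\ge v>X$. On $[a,v]$ the slope of $\psi$ is at least $s(v)>s(a)/2$. By (\ref{far}),
\[
f_v(t)\ge\psi(v)>\psi(a)+\tfrac12s(a)(v-a)=f_v(a).
\]
Each of the three cases contradicts $f_v(t)\le f_v(a)$.

\emph{Step 4: the bounds.} Let $t$ minimize $f_v$ over $Y$. By Step 1, $f_v(t)\le f_v(a)$ for some cycle $(a,b)$. Again let $v\ge0$.

As $v\to\infty$, we have $\frac L2(t-v)^2\le f_v(a)+1=O(v^q)$. So there is $X'>2X$ such that, for $v\ge X'$, both $t$ and $a$ lie in $[v/2,\infty)$ and $f_v$ is strictly convex there. Since $f_v'(a)=0$ by (\ref{far}), we get $t=a$. Then $L(v-t)=s(t)\le s(\eta)$, which gives the bounds.

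For $v\le X'$, Step 3 gives $0\le t\le v$, so $L|t-v|\le LX'$. Consider the set of all $(v,a,b,t)$ such that $0\le v\le X'$, $(a,b)$ is a cycle for $v$, $|t|\ge\eta$ and $f_v(t)\le f_v(a)$. This set is compact, and $v-t>0$ on it by Step 3. So $v-t$ has a positive lower bound there. Since $\eta\le t\le X'$ on this set, the remaining bounds follow.
\end{proof}

\subsection*{F. Proof of Theorem \ref{over}}

\begin{proof}
Replacing $y$ by $\bar y$ does not change the iteration. Dividing $x$ and $y$ by $\lambda^{1/(2-q)}$ replaces $\lambda$ by $1$. So we assume that $\lambda=1$, that $y$ is in the range of $A$, and that no $\delta_J$ lies in $[1/\Gamma,\Gamma]$, where $\Gamma$ is chosen below. We work on the event of Lemma \ref{limitset}. The constants in Steps 1--3 depend only on $A,q,\mu$.

\emph{Step 1: a distinguished limit point.} Let $\psi_i$ and $X_i$ be given by Lemma \ref{scalar} for $L=L_i$, and put
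\[
W(x)=\frac12\|Ax-y\|_2^2+\sum_i\psi_i(x_i).
\]
This function is continuous and coercive on $D^N$. So it attains its minimum over $\Omega$ at some point $\bar x$. Write $r=A\bar x-y$ and $\bar g=A^Tr$.

Fix $i$, and let $Y$ be the set of $t$ such that replacing $\bar x_i$ by $t$ gives a point of $\Omega$. On this line $g_i=L_i(t-v)$, where $v=\bar x_i-\bar g_i/L_i$, and $W$ equals $\frac{L_i}2(t-v)^2+\psi_i(t)$ up to a constant. By Lemma \ref{limitset}, $Y$ is $v$-invariant. Lemma \ref{scalar} yields
\begin{equation}\label{approx}
\|\bar g\|_\infty\le C,\qquad c|\bar x_i|^{q-1}\le-\bar g_i\sgn(\bar x_i)\le C|\bar x_i|^{q-1}\quad\text{if }\bar x_i\ne0 .
\end{equation}
Since $r$ lies in the range of $A$, it follows that $\|r\|_2\le C_1$.

\emph{Step 2: $\bar x$ has no small nonzero entries.} For $h\ge1$, let
\[
J=\{i:|\bar x_i|>h\},\qquad S=\{i:0<|\bar x_i|\le h\},
\]
and let $\Pi$ be the orthogonal projection onto the range of $A_J$. Since $A_J^T$ is injective on this range, (\ref{approx}) gives $\|\Pi r\|_2\le C_2h^{q-1}$. Moreover,
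\[
\delta_J\le\|y-A_J\bar x_J\|_2=\|A_S\bar x_S-r\|_2\le C_3h,\qquad C_3\ge1 .
\]
Suppose that $C_3h\le\Gamma$. Nonresonance then forces $\delta_J<1/\Gamma\le h^{q-1}$. Therefore
\begin{equation}\label{resid}
(I-\Pi)A_S\bar x_S=(I-\Pi)(r+y)=r+e,\qquad\|e\|_2\le(C_2+1)h^{q-1},
\end{equation}
where $e=(I-\Pi)y-\Pi r$. Put $C_4=(C_2+1)\sqrt{L_{\max}}$. Taking the inner product of (\ref{resid}) with $A_S\bar x_S$ and using (\ref{approx}), we obtain
\[
0\le\sum_{i\in S}|\bar x_i|\big(C_4h^{q-1}-c|\bar x_i|^{q-1}\big).
\]
So there is a constant $\epsilon\in(0,1)$, independent of $h$ and $\Gamma$, such that if $S\ne\emptyset$, then some $|\bar x_i|$ lies in $(\epsilon h,h]$.

Put $\kappa=\frac12(\frac1\mu-\frac{L_{\max}}2)>0$. Fix $H\ge\max_iX_i$ with $|s'(H)|\le2\kappa$. Then fix $h_0\ge\max\{1,H+2\tau\}$ with $C_4h_0^{q-1}<\tau/\mu$, and set
\[
\Gamma=C_3h_0\epsilon^{-N}.
\]
The $N+1$ values $h=h_0\epsilon^{-j}$, $0\le j\le N$, satisfy $C_3h\le\Gamma$ and give disjoint intervals $(\epsilon h,h]$. One of these intervals contains no $|\bar x_i|$. For that $h$ we have $S=\emptyset$, and (\ref{resid}) gives $r=-e$. Hence
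\begin{equation}\label{good}
|\bar x_i|>H+2\tau\quad\text{whenever }\bar x_i\ne0,\qquad\|g(\bar x)\|_\infty<\tau/\mu .
\end{equation}

\emph{Step 3: steps near $\bar x$ are regular.} Every $x\in D^N$ close enough to $\bar x$ has the signs of $\bar x$ and satisfies (\ref{good}) in its place. At such a point, updating a zero coordinate changes nothing. Updating a nonzero coordinate moves it by less than $2\tau$, so it keeps its sign and its modulus stays above $H$. By Property \ref{onestep}(b) and the choice of $H$, the step is $\kappa$-regular.

\emph{Step 4: $x^n\to\bar x$.} Suppose not. Then there is a ball $U$ centred at $\bar x$, small enough for Step 3, such that $x^n\notin U$ infinitely often. Choose $l_j\to\infty$ with $x^{l_j}\in U$ and $x^{l_j}\to\bar x$. Let $n_j$ be the first time after $l_j$ with $x^{n_j}\notin U$.

By Step 3, the steps $l_j,\dots,n_j-1$ are $\kappa$-regular and the points $x^{n_j}$ are bounded. Along a subsequence, $x^{n_j}\to x'\in\Omega$. The point $x'$ has the signs of $\bar x$, and its nonzero entries have modulus at least $H$. Since $H\ge X_i$ for all $i$,
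\[
T(x')-T(\bar x)=W(x')-W(\bar x)\ge0 .
\]
The nonnegative numbers $T(x^{l_j})-T(x^{n_j})$ must therefore tend to $0$. Lemma \ref{holder} gives $\|x^{l_j}-x^{n_j}\|_1\to0$, which contradicts $x^{n_j}\notin U$.

For the last assertion of the theorem, each $J$ with $\delta_J>0$ excludes the interval $[(\delta_J/\Gamma)^{2-q},(\Gamma\delta_J)^{2-q}]$ of values of $\lambda$, and the other sets $J$ exclude nothing.
\end{proof}

\subsection*{G. Proof of Theorem \ref{rate}}

\begin{proof}
In each of the three settings, all sufficiently late steps are $\kappa$-regular and the iterates have the signs of $x^*$. If $x^*=0$, the sequence is eventually constant. Otherwise we restrict $T$ to the support of $x^*$, where it is analytic near $x^*$. Put $p=p_K$. Let $n_k$ be the time at which round $k$ is completed, and let $e_k=T(x^{n_k})-T(x^*)$. Throughout, $k$ is large.

By Lemma \ref{holder}, the iterates between times $n_k$ and $n_{k+1}$ form a set of diameter at most $C(e_k-e_{k+1})^{1/p}$. Each coordinate is updated in this period. At that moment Property \ref{onestep}(b) bounds its partial derivative by $1/\mu$ times the diameter. Since $\nabla T$ is Lipschitz near $x^*$,
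\begin{equation}\label{grad}
\|\nabla T(x^{n_k})\|_2\le C(e_k-e_{k+1})^{1/p}.
\end{equation}
The {\L}ojasiewicz gradient inequality \cite{Loj} implies $e_k\le C\|\nabla T(x^{n_k})\|_2$. Thus $e_k-e_{k+1}\ge ce_k^p$, which gives $e_k=O(k^{-1/(p-1)})$. Letting the later index tend to infinity in (\ref{holdereq}) gives $\|x^n-x^*\|_1\le Ce_k^{1/p}$ for $n\ge n_k$. This proves the first bound.

If $x^*$ is a local minimizer, the Hessian of the restricted function is positive definite at $x^*$ \cite[Theorem 3.2]{HLMY}. So $T$ is strongly convex on a small box $Q$ around $x^*$. Two points of $Q$ that agree outside $J$ and satisfy $\|\nabla_JT\|_\infty\le\varepsilon$ are then $O(\varepsilon)$ apart. Using this fact in Appendix B in place of Lemma \ref{paths} replaces every $\nu_k$ by $1$. Hence (\ref{holdereq}) and (\ref{grad}) hold with $p=2$ for late iterates. Strong convexity also gives $e_k\le C\|\nabla T(x^{n_k})\|_2^2$. Therefore $e_{k+1}\le(1-c)e_k$, and the second bound follows.
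\end{proof}

\end{document}
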